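# Generalized Anderson–Darling statistics and the limits of explicit solvability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hwang and Kuriki weight an $m$-fold integrated empirical process by $(x(1-x))^{-m}$ and obtain a Karhunen–Loève expansion in Legendre functions, although the eigenequation has order $2m$. We classify such reductions of order for all weights with a rational logarithmic derivative. Outside a countable set of spectral parameters, linear differential equations of order $2m$ are needed to express any nonzero solution, unless the weight lies in one of seven families indexed by Euclidean orbifolds. In those families the exact order is $\gcd(2m,K)$, where $K$ is the order of the orbifold's rotation group.

For the weights $(x(1-x))^{-\alpha}$ with $0\le\alpha<2m$, all but finitely many eigenfunctions need order $2m$ unless $\alpha\in\{0,m,4m/3,3m/2\}$. For the variance-standardizing exponent $2m-1$ with $m\ge2$, every eigenfunction does. In the other direction, the exponent $4m/3$ is solvable by quadratures when $3\nmid m$, and the finite product for the moment generating function extends to a two-parameter family of weights.

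## 1. Introduction

### 1.1. Scope and summary

The weight in a quadratic goodness-of-fit statistic is often chosen so that the limiting eigenproblem can be solved. We ask how much freedom this requirement leaves for statistics built from integrated empirical measures.

**The weighted statistics.** Let $X_1,\dots,X_N$ be independent and uniform on $[0,1]$. The template function $\tau_m(\cdot\,;x)$ of Hwang and Kuriki (2024) is the residual of $t\mapsto(x-t)^{m-1}1_{\{t\le x\}}/(m-1)!$ after projection in $L^2[0,1]$ onto the polynomials of degree less than $m$. Put

$$
B_N^{[m]}(x)=\frac1{\sqrt N}\sum_{i=1}^N\tau_m(X_i;x),\qquad A_N^{[m]}(w)=\int_0^1B_N^{[m]}(x)^2w(x)\,dx .
$$

The Karhunen–Loève (KL) eigenfunctions of the limiting process in $L^2(w)$ satisfy

$$
(-1)^mu^{(2m)}=\lambda\,w\,u. \tag{1}
$$

The generalized Anderson–Darling (GAD) statistic of Hwang and Kuriki has $w=(x(1-x))^{-m}$. Its eigenfunctions come from Legendre's second-order equation, and its limiting moment generating function (MGF) is a product of $m$ factors. As they point out, the variance of $B_N^{[m]}(x)$ is proportional to $(x(1-x))^{2m-1}$. For $m\ge2$ their weight is therefore lighter than the standardization of Anderson and Darling (1952) would require. How far can the exponent be raised, and which other weights remain solvable?

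**Measuring explicitness.** The *index* of a function is the least $r\ge1$ such that it can be built from rational functions by algebraic operations, integrations, and solving linear differential equations of order at most $r$. Index 1 means solvability by quadratures. Bessel, Legendre, Gauss hypergeometric and Heun functions have index at most 2. Index $2m$ means that no combination of equations of lower order than (1) suffices.

**Contributions of this paper.** We consider all weights for which $w'/w$ is rational. Outside a countable set of $\lambda$, every nonzero solution of (1) has the index $r(w)$ in Table 1 (Theorem 2.1). The signatures are defined in Section 2.2.

*Table 1. The index of the general solution.*

| Signature | Example of a weight | $r(w)$ |
|---|---|---|
| $(k,-k)$, $k\ge1$ | $x^{-2m(1-1/k)}$ | $\gcd(2m,k)$ |
| $(\infty,\infty)$ | $(1+x)^{-2m}$ | $1$ |
| $(2,2,\infty)$ | $(x(1-x))^{-m}$ | $2$ |
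| $(2,2,2,2)$ | $(x(1-x^2))^{-m}$ | $2$ |
| $(3,3,3)$ | $(x(1-x))^{-4m/3}$ | $\gcd(m,3)$ |
| $(2,4,4)$ | $(x(1-x))^{-3m/2}$ | $2\gcd(m,2)$ |
| $(2,3,6)$ | $x^{-5m/3}(1-x)^{-4m/3}$ | $2\gcd(m,3)$ |
| none of these | $e^x$ | $2m$ |

The exceptional set is finite unless $w$ is algebraic and $\int w^{1/(2m)}dx$ has a logarithmic singularity. This settles the index of all but finitely many KL eigenfunctions for $(x(1-x))^{-\alpha}$, $0\le\alpha<2m$ (Corollary 2.1). For the variance-standardizing weight with $m\ge2$, every eigenfunction has index $2m$ (Theorem 3.1). We also give explicit formulae for two solvable families (Theorems 5.1 and 5.2).

The lower bounds concern solutions and eigenfunctions. They do not address formulae for the eigenvalues alone. When a logarithm is present, the exceptional set can contain the whole spectrum, as it does for the GAD weight.

**Organization of the paper.** Section 2 states the classification. Section 3 treats the weights outside the seven families, and Section 4 those inside them. Section 5 contains the explicit formulae. A finiteness lemma is proved in the Appendix.

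### 1.2. Related literature

For $m=1$, solvable weights were found by Deheuvels and Martynov (2003), Mansuy (2005) and Pycke (2021), among others. Henze and Nikitin (2000) studied an unweighted integrated statistic, and Nazarov and Petrova (2023) survey integrated and weighted Gaussian processes. We know of no earlier classification of the weights in (1) by index.

The link between the index and the differential Galois group is due to Singer (1988); see also Nguyen and van der Put (2008). We use the Galois groups of Kloosterman equations (Katz and Pink, 1987; Katz, 1990). Lemma 3.3 is an elementary relative of Gabber's specialization theorem (Katz, 1990, §2.4), and Lemma 3.4 follows the idea of the degree bounds of Singer (1993).

The seven signatures form the classical list of Briot and Bouquet. Integration by elliptic functions goes back to Hermite, Picard and Halphen (1884). The sheaf in Lemma 4.2 is a sheaf of spherical Cherednik algebras. Its global sections were determined by Etingof, Felder, Ma and Veselov (2011); see also Argyres, Chalykh and Lü (2023). Lemma 4.3 is a simple case of a phenomenon studied by Etingof, Oblomkov and Rains (2007). We prove both lemmas directly in the form needed here.

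## 2. The weighted GAD statistics

In this section we derive the eigenequation and state the classification. Throughout, $n=2m$, $D=d/dx$ and $\vartheta=xD$.

### 2.1. The limit law and the eigenequation

Let $C(x,y)=\int_0^1\tau_m(t;x)\tau_m(t;y)\,dt$. By Theorem 2.2 of Hwang and Kuriki (2024),

$$
C(x,x)=\frac{(x(1-x))^{n-1}}{(n-1)\,(m-1)!^2}.
$$

Call $w\not\equiv0$ *admissible* if it is analytic and nonnegative on $(0,1)$ and $\int_0^1C(x,x)w(x)\,dx<\infty$. Let $1/\lambda_k$ and $u_k$ be the nonzero eigenvalues and the eigenfunctions of the kernel $C$ on $L^2(w)$.

**Lemma 2.1.** *For admissible $w$, the statistic $A_N^{[m]}(w)$ converges in distribution to $A^{[m]}(w)=\sum_k\xi_k^2/\lambda_k$, with independent standard normal $\xi_k$. Each $u_k$ solves (1) with $\lambda=\lambda_k$. Conversely, a nonzero solution of (1) in $C^n[0,1]$ that vanishes to order at least $m$ at both ends is an eigenfunction.*

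*Proof.* The elements $\tau_m(X_i;\cdot)$ of $L^2(w)$ are centered and have a finite second moment. The Hilbert space central limit theorem gives the first claim.

Let $\phi\in C^n[0,1]$ vanish to order at least $m$ at both ends. Then $\phi^{(m)}$ is orthogonal to the polynomials of degree less than $m$. Moreover,

$$
(-1)^m\int_t^1\frac{(y-t)^{m-1}}{(m-1)!}\,\phi^{(n)}(y)\,dy
$$

differs from $\phi^{(m)}(t)$ by such a polynomial. Hence

$$
(-1)^m\int_0^1C(x,y)\phi^{(n)}(y)\,dy=\int_0^1\tau_m(t;x)\phi^{(m)}(t)\,dt=\phi(x).
$$

This proves the converse. Taking $\phi$ of compact support shows that $u_k$ solves (1) as a distribution, and hence classically. ∎

### 2.2. The index and the Euclidean weights

**Definition 2.1.** Let $r\ge1$. A function has *index at most $r$* if, on some disc, it lies in a differential field of meromorphic functions obtained from $\mathbb C(x)$ in finitely many steps. Each step adjoins, over the field already constructed, one of the following:

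- the roots of a polynomial;
- an antiderivative;
- the solutions of a homogeneous linear differential equation of order at most $r$, with their derivatives.

Say that $w\not\equiv0$ is of *Pearson type* if $w'/w\in\mathbb C(x)$. If the form $dw/w$ has only simple poles on $\mathbb P^1$, then

$$
w=c\prod_a(x-a)^{-\alpha_a},\qquad \alpha_\infty:=2n-\sum_{a\ne\infty}\alpha_a. \tag{2}
$$

**Definition 2.2.** A weight is *Euclidean* if it has the form (2) and $\alpha_a=n(1-1/k_a)$ at every $a\in\mathbb P^1$, where $k_a$ is a nonzero integer or $\infty$. Its *signature* lists the $k_a\ne1$, except that $(-1)$ is written $(1,-1)$. Let $K$ be the least common multiple of the finite $|k_a|$. Set

$$
r(w)=\begin{cases}\gcd(n,K),&w\text{ Euclidean},\\ n,&\text{otherwise}.\end{cases}
$$

By (2), $\sum_a(1-1/k_a)=2$, and each nonzero term is at least $1/2$. A negative entry therefore forces the signature $(k,-k)$. The remaining solutions are the other six signatures in Table 1.

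We shall use Bol's classical identity. If $x=(a\xi+b)/(c\xi+d)$ with $ad-bc=\pm1$, and $\tilde u(\xi)=(c\xi+d)^{n-1}u(x)$, then

$$
\tilde u^{(n)}(\xi)=(c\xi+d)^{-n-1}u^{(n)}(x). \tag{3}
$$

Thus a Möbius change of variable preserves the form of (1), with $w\,(dx)^n$ invariant. It also preserves indices and signatures.

### 2.3. The classification

**Theorem 2.1.** *Let $m\ge1$ and let $w$ be of Pearson type.*

*(a) For every $\lambda\in\mathbb C$, all solutions of (1) have index at most $r(w)$.*

*(b) For $\lambda$ outside a countable set, every nonzero solution has index exactly $r(w)$.*

*(c) The exceptional set is finite if $w$ is transcendental. It is also finite if $w$ is algebraic and the expansion of $\int w^{1/n}dx$ has no logarithmic term at any point of $\mathbb P^1$.*

The proof occupies Sections 3 and 4.

**Corollary 2.1.** *Let $w=(x(1-x))^{-\alpha}$ with $0\le\alpha<2m$. All but finitely many eigenfunctions have index*

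$$
\begin{cases}1,&\alpha=0\text{ or }m,\\ \gcd(m,3),&\alpha=4m/3,\\ 2\gcd(m,2),&\alpha=3m/2,\\ 2m,&\text{otherwise}.\end{cases}
$$

*Proof.* The weight is Euclidean exactly when $k_0=k_1\in\{1,2,3,4\}$, which gives the four listed exponents. A logarithm can occur only at infinity, and it does so only for $\alpha=m$. In that case the $u_k$ are polynomials, by Hwang and Kuriki (2024). Theorem 2.1(c) covers the other cases. ∎

**Corollary 2.2.** *Let $m\ge2$ and let $w\not\equiv0$ be rational. The solutions of (1) have index at most 2 for every $\lambda$ if and only if $w=Q^{-m}$ for a polynomial $Q$ of degree at most 4.*

*Proof.* For a rational Euclidean weight, every finite $k_a$ divides $n$, so $r(w)=K$. The condition $K\le2$ says that every $\alpha_a$ lies in $\{0,m,2m,3m,4m\}$. ∎

### 2.4. Local solutions

Until Section 5, we absorb $(-1)^m$ and constant factors of $w$ into $\lambda$.

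**Lemma 2.2.** *Let $w=x^{p-n}g(x)$, where $p\in\mathbb Q$ and $g$ is analytic and nonzero at $0$.*

*(a) If $p>0$, the origin is at worst a regular singular point. There is a basis of solutions*

$$
U_j=x^j+\sum_{\nu\ge1}\lambda^\nu U_{j,\nu},\qquad U_{j,\nu}\in x^{j+\nu p}\,\mathbb C[[x]][\log x]\qquad(0\le j<n).
$$

*Its degree in $\log x$ is at most the number of $\nu\ge1$ with $\nu p\in\{1,\dots,n-1\}$.*

*(b) Suppose that $p<0$, $\lambda\ne0$, and $\int w^{1/n}dx$ has no logarithm at $0$. Then there is a formal basis of solutions $e^qx^\beta(1+\cdots)$. Here $q$ is a polynomial in a negative fractional power of $x$, the last factor is a Puiseux series, and $\beta=(n-1)(n-p)/(2n)$.*

*Proof.* (a) The equation reads $\prod_{0\le i<n}(\vartheta-i)u=\lambda x^pgu$. Starting from $U_{j,0}=x^j$, solve

$$
\prod_{0\le i<n}(\vartheta-i)\,U_{j,\nu}=x^pg\,U_{j,\nu-1}
$$

term by term. The roots $0,\dots,n-1$ are simple. So the degree in $\log x$ rises by at most one at each step, and only when $\nu p$ is an integer less than $n$. Formal solutions at a regular singular point converge.

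(b) Put $\phi=w^{1/n}$ and $u=\exp\int y$. The equation becomes $y^n+\binom n2y^{n-2}y'+\cdots=\lambda\phi^n$. For each choice of $\lambda^{1/n}$, successive comparison of terms gives a Puiseux series

$$
y=\lambda^{1/n}\phi-\frac{n-1}2\,\frac{\phi'}\phi+O(x^{-1-p/n}).
$$

Since $\phi$ has no term in $1/x$, the coefficient of $1/x$ in $y$ is $\beta$. ∎

## 3. The non-Euclidean weights

In this section we prove that these weights need the full order $2m$. We magnify a singular point of $w$ and compare Galois groups in the limit.

### 3.1. Galois groups and model equations

We use the following standard facts (van der Put and Singer, 2003).

- The dimension of the Galois group is the transcendence degree of the Picard–Vessiot extension.
- Invariant subspaces of solutions correspond to right factors of the operator.
- If all singularities are regular, the Galois group is the Zariski closure of the monodromy group.

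Write $\mathcal G_r=\mathrm{Sp}_r$ for even $r$ and $\mathcal G_r=\mathrm{SL}_r$ for odd $r\ge3$. These groups are connected. Their Lie algebras are simple and have no nontrivial representation of dimension less than $r$.

**Lemma 3.1** (after Singer, 1988). *If an equation of order $r\ge2$ has Galois group $\mathcal G_r$ over a field $F\supseteq\mathbb C(x)$ of meromorphic functions, then every nonzero solution has index at least $r$.*

*Proof.* Let $E$ be the solution field, and let $F'/F$ be a step allowed for index $r-1$. Then $F'/F$ is a Picard–Vessiot extension whose Lie algebra is commutative or lies in $\mathfrak{gl}_{r-1}$.

The group of $(E\cap F')/F$ is a quotient of both Galois groups. If it were nontrivial, Levi's theorem would embed the Lie algebra of $\mathcal G_r$ in that of $F'/F$, which is impossible. Hence $E\cap F'=F$, and the group over $F'$ is still $\mathcal G_r$.

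The same holds after any finite number of steps. Since $\mathcal G_r$ fixes no nonzero vector, no nonzero solution is ever reached. ∎

Consider the Kloosterman equation

$$
\prod_{j=1}^r\Bigl(t\frac d{dt}-b_j\Bigr)v=tv. \tag{4}
$$

The map $v\mapsto(t\,d/dt-b_1)v$ replaces $b_1$ by $b_1+1$. Its inverse on solutions is $t^{-1}\prod_{j\ge2}(t\,d/dt-b_j)$. Thus only the classes of the $b_j$ modulo $\mathbb Z$ matter.

We quote Katz (1990, Theorem 3.6 and §3.5). *Let $r\ge2$, and suppose that the multiset of these classes is invariant under no translation by $1/d$ with $d\ge2$ an integer. Let $G$ be the Galois group of (4) over $\mathbb C(t)$. Then the commutator subgroup of $G^0$ is $\mathrm{SL}_r$ if $r$ is odd or $r=2$. Otherwise it is $\mathrm{SL}_r$, $\mathrm{SO}_r$ or $\mathrm{Sp}_r$.*

**Lemma 3.2.** *(a) If $r\ge2$ and the $b_j$ are integers, then (4) has group $\mathcal G_r$.*

*(b) Let $\omega=e^x$, or let $\omega=x^{p-n}$ with $p\in\mathbb C\setminus\{0\}$ and $n/p\notin\mathbb Z$. Then $u^{(n)}=\omega u$ has group $\mathrm{Sp}_n$ over $\mathbb C(x,\omega)$.*

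*Proof.* An equation $u^{(r)}=\omega u$ has constant Wronskian. For even $r$, the nondegenerate alternating form

$$
\sum_{0\le j<r}(-1)^ju_1^{(j)}u_2^{(r-1-j)} \tag{5}
$$

is also constant on pairs of solutions. So the group lies in $\mathcal G_r$. This excludes $\mathrm{SL}_r$ and $\mathrm{SO}_r$ for even $r\ge4$.

For (a), reduce to $b_j=0$, apply this observation in the variable $\log t$, and use Katz's theorem.

For (b), the equation becomes (4) with $t=e^x$ and $b_j=0$, or with $t=p^{-n}x^p$ and $b_j=(j-1)/p$. Translation invariance would force $\sum_je^{2\pi ib_j}=0$. This fails in the first case, and it implies $n/p\in\mathbb Z$ in the second. So Katz's theorem applies. Finally, $\mathbb C(x,\omega)/\mathbb C(t)$ is a Picard–Vessiot extension with commutative group. The group over $\mathbb C(x,\omega)$ therefore contains the commutator subgroup of $G$. ∎

### 3.2. Degeneration of a pencil

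Let $M$ be a monic operator of order $r\ge2$ with rational coefficients, and let $\omega$ be of Pearson type. Consider the pencil

$$
Mu=\mu\,\omega\,u, \tag{6}
$$

with Galois group $G_\mu$ over $F=\mathbb C(x,\omega)$. Let $Y_\mu$ be its Wronskian matrix, normalized by $Y_\mu(x_0)=I$ at a general point $x_0$.

Say that (6) has *type $\mathcal G_r$* if there is $S\in\mathrm{GL}_r(\mathbb C(x))$ such that

$$
Z_\mu(x):=S(x)^{-1}Y_\mu(x)S(x_0)\in\mathcal G_r\quad\text{for all }\mu.
$$

Then $G_\mu\subseteq\mathcal G_r$. For odd $r$, the pencil has this type if its Wronskian is rational. For even $r$, it suffices that $Y_\mu^TJY_\mu$ be constant in $x$ for one nonsingular alternating rational matrix $J$ independent of $\mu$. In that case, take the columns of $S$ to be a symplectic basis for $J$.

**Lemma 3.3.** *Let (6) have type $\mathcal G_r$. Suppose that substitutions $x\mapsto b_j+\varepsilon_jx$ and values $\mu_j\ne0$ turn it into monic equations $M_ju=\omega_ju$, with $M_j\to M_*$ and $\omega_j\to\omega_*$ uniformly on a disc. Assume that:*

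- *the limit is of the form (6) and has group $\mathcal G_r$ over $\mathbb C(x,\omega_*)$;*
- *$\omega_*$ is transcendental if $\omega$ is.*

*Then $G_\mu=\mathcal G_r$ outside a countable set of $\mu$.*

*Proof.* Let $H_\mu(\delta)$ be the dimension of the complex span of the monomials of degree at most $\delta$ in $x$, $\omega$ and the entries of $Y_\mu$. This Hilbert function grows polynomially, with degree $\operatorname{trdeg}_{\mathbb C}F+\dim G_\mu$. It is unchanged by a change of solution basis, by analytic continuation, and by the substitutions in the statement.

The Taylor coefficients of the monomials at $x_0$ are polynomials in $\mu$. Thus $H_\mu(\delta)$ is the rank of a matrix with polynomial entries. It equals its maximum $H(\delta)$ outside a finite set of $\mu$. Outside a countable set, this holds for all $\delta$ at once.

Fundamental matrices normalized at the center of the disc converge. Linear independence of finitely many functions persists under small uniform perturbations. So the Hilbert function of the limit equation is at most $H(\delta)$. Comparing degrees of growth gives $\dim G_\mu\ge\dim\mathcal G_r$ outside the countable set. Since $\mathcal G_r$ is connected, the two groups are equal. ∎

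For algebraic $\omega$, let $\mathcal X$ be the compact Riemann surface of $F$. Say that (6) has *exponents bounded below* if the following holds at each point of $\mathcal X$, with local parameter $t$. For every $\mu\ne0$ there is a formal basis of solutions of the form $e^q\sum_jf_j\log^jt$. Here the sum is finite, $q$ is a polynomial in a negative fractional power of $t$, and the $f_j$ are Puiseux series whose orders have a lower bound independent of $\mu$.

**Lemma 3.4.** *Let $\omega$ be algebraic, and let (6) have type $\mathcal G_r$ and exponents bounded below. If $G_\mu=\mathcal G_r$ for one $\mu$, then this holds for all but finitely many $\mu$.*

The proof is given in the Appendix.

### 3.3. Proof of Theorem 2.1 for non-Euclidean weights

Part (a) is immediate, because $w$ has index 1. By (5), equation (1) is a pencil of type $\mathrm{Sp}_n$. We exhibit a degeneration, using (3) to place the relevant point at $0$.

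Suppose first that $dw/w$ has a multiple pole at $0$. Let $b\downarrow0$ and put $\varepsilon=w(b)/w'(b)=O(b^2)$. The logarithmic derivative of $w(b+\varepsilon x)$ tends to 1 locally uniformly, so $w(b+\varepsilon x)/w(b)\to e^x$. With $\lambda=1/(\varepsilon^nw(b))$, the limit equation is $u^{(n)}=e^xu$.

Otherwise $w$ has the form (2). Since it is not Euclidean, at some point we have $w=x^{p-n}g(x)$ with $g(0)\ne0$, $p\ne0$ and $n/p\notin\mathbb Z$. If $w$ is transcendental, choose a point with $p\notin\mathbb Q$. The substitution $x\mapsto\varepsilon x$, with $\lambda=\varepsilon^{-p}/g(0)$ and $\varepsilon\downarrow0$, gives the limit $u^{(n)}=x^{p-n}u$.

In both cases Lemmas 3.2 and 3.3 give $G_\lambda=\mathrm{Sp}_n$ outside a countable set. Lemma 3.1 proves (b).

If $w$ is transcendental, then $w\mapsto cw$ is a differential automorphism of $\mathbb C(x,w)$ for each $c\ne0$. So $G_\lambda=\mathrm{Sp}_n$ for every $\lambda\ne0$. If $w$ is algebraic and there is no logarithmic term, then $p=0$ occurs nowhere. Lemma 2.2 and (3) show that the exponents are bounded below, and Lemma 3.4 proves (c). ∎

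### 3.4. The variance-standardizing weight

The leading eigenfunctions matter most in testing, so we remove the finite exceptional set in the most natural case.

**Theorem 3.1.** *Let $m\ge2$ and $w=(x(1-x))^{-(2m-1)}$. For every $\lambda\ne0$, equation (1) has Galois group $\mathrm{Sp}_{2m}$. Consequently every KL eigenfunction has index $2m$.*

*Proof.* Lemma 2.2(a) applies with $p=1$ at $0$ and $1$, and with $p=n-2$ at infinity.

At $0$, the recursion shows that $U_{0,\nu}$ contains $x^\nu\log^\nu x$ with a nonzero coefficient for each $\nu<n$. Only $\nu=n-1$ contributes to $x^{n-1}\log^{n-1}x$ in $U_0$. Hence the monodromy $T_0$ is unipotent with a single Jordan block, and so is $T_1$. At infinity the recursion produces exactly one power of the logarithm, since $2(n-2)\ge n$. Thus $T_\infty\ne I$ and $(T_\infty-I)^2=0$.

Suppose there were a monodromy-invariant subspace of dimension $j$, with $0<j<n$. Let $W$ be its Wronskian, which is single-valued because $T_0$ and $T_1$ are unipotent. The only $T_0$-invariant subspace of this dimension is spanned by $U_{n-j},\dots,U_{n-1}$. For distinct $s_i$, the Wronskian of $U_{s_1},\dots,U_{s_j}$ has order $\sum_is_i-\binom j2$ at $0$. So $W$ vanishes to order $j(n-j)$ at $0$, and likewise at $1$.

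By the same formula, the Wronskian of the transformed solutions is bounded at $\xi=1/x=0$. Transforming back gives $W=O(x^{j(n-j)})$. Thus $W$ is a nonzero polynomial with more zeros than its degree, a contradiction.

The Galois group is therefore irreducible. It is connected, because it is the closure of a group generated by unipotent elements. It lies in $\mathrm{Sp}_n$, so it is semisimple.

For even $n$, a semisimple subalgebra of $\mathfrak{gl}_n$ containing a nilpotent element with one Jordan block is $\mathfrak{sl}_n$, $\mathfrak{sp}_n$, or an irreducibly acting $\mathfrak{sl}_2$ (Katz, 1988, Theorem 11.6). In the last case every nonzero nilpotent element has one Jordan block, which $\log T_\infty$ does not. The group is therefore $\mathrm{Sp}_n$, and Lemma 3.1 applies. ∎

## 4. The Euclidean weights

In this section we complete the proof of Theorem 2.1. Write $r=\gcd(n,K)$ and $d=n/r$.

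**Lemma 4.1.** *Let $L$ have order $r$ and algebraic coefficients, and let $\Pi$ be a nonconstant polynomial. Every solution of $\Pi(L)u=0$ has index at most $r$. Suppose further that, for each root $\mu$ of $\Pi$, all nonzero solutions of $Lv=\mu v$ have index $r$. Then so does every nonzero $u$.*

*Proof.* The first claim follows by factoring $\Pi$ and using variation of constants. For the second, apply the factors $L-\mu$ to $u$ one at a time. The last nonzero result solves one of the equations $Lv=\mu v$, and its index is at most that of $u$. ∎

### 4.1. Weights with at most two singular points

Place the points at $0$ and $\infty$. The signature $(\infty,\infty)$ gives Euler's equation $x^nu^{(n)}=\lambda u$, whose solutions are elementary.

For $(k,-k)$ and $\lambda\ne0$, put $p=n/k$ and $t=\lambda p^{-n}x^p$. We obtain (4), of order $n$, with parameters $jk/n$ for $0\le j<n$. Modulo $\mathbb Z$, each of $0,1/d,\dots,(d-1)/d$ occurs $r$ times. Shift the parameters to these values and put $t=s^d$, so that $\mathbb C(s)$ is a finite extension of $\mathbb C(x)$. The equation becomes

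$$
\Bigl(s^{-1}\Bigl(s\frac d{ds}\Bigr)^r\Bigr)^dv=d^{\,n}v.
$$

By Lemma 4.1, together with Lemmas 3.1 and 3.2(a) when $r\ge2$, every nonzero solution has index $r$. For $\lambda=0$ the solutions are polynomials.

### 4.2. Factorization of the operator

Consider the signatures $(2,2,2,2)$, $(3,3,3)$, $(2,4,4)$ and $(2,3,6)$, and suppose that $K\mid n$. By (3), we may assume that the singular points $a_i$ are finite. Then $w=Q^{-d}$, where $Q=\prod_i(x-a_i)^{K-K/k_i}$ has degree $2K$.

**Lemma 4.2.** *There are an operator $L=QD^K+\cdots$ with polynomial coefficients and a monic polynomial $\Pi$ of degree $d$ such that $Q^dD^n=\Pi(L)$.*

*Proof.* We define a sheaf $\mathcal A$ of differential operators on $\mathbb P^1$. At finite points other than the $a_i$, require holomorphic coefficients. At infinity, require this after the substitution $\tilde u(\xi)=\xi^{n-1}u(1/\xi)$. At $a_i$, translated to $0$, put $k=k_i$, $p=n/k$ and

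$$
\Lambda=x^{-1}\prod_{0\le j<k}(\vartheta-jp).
$$

There, allow the finite sums

$$
\sum_{e\ge0}\ \sum_{0\le s<k}c_{s,e}(x)\,\vartheta^s\Lambda^e\qquad(c_{s,e}\text{ holomorphic}). \tag{7}
$$

These sums form an algebra. Indeed $\Lambda\vartheta=(\vartheta+1)\Lambda$, while $\vartheta^k-x\Lambda$ and $\Lambda c-c\Lambda$, for holomorphic $c$, are holomorphic combinations of $1,\vartheta,\dots,\vartheta^{k-1}$. Moreover,

$$
\Lambda^p=x^{-p}\prod_{0\le j<n}(\vartheta-j)=x^{n-p}D^n.
$$

Together with (3), this shows that $Q^dD^n$ is a global section.

Let $\mathcal A_j$ consist of the sections of order at most $j$, and put $\mathcal B_j=\mathcal A_j/\mathcal A_{j-1}$. By (7), $\mathcal B_j$ is the line bundle of coefficients that vanish to order at least $j-\lfloor j/k_i\rfloor$ at $a_i$ and are $O(x^{2j})$ at infinity. Writing braces for fractional parts, the four signatures give

$$
\deg\mathcal B_j=-\sum_i\Bigl\{\frac j{k_i}\Bigr\}=\begin{cases}0,&j\equiv0\pmod K,\\-2,&j\equiv-1\pmod K,\\-1,&\text{otherwise}.\end{cases} \tag{8}
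$$

Line bundles of degree at least $-1$ on $\mathbb P^1$ have $H^1=0$. Hence $H^1(\mathcal A_{K-2})=0$, and $H^1(\mathcal A_{K-1})$ injects into $H^1(\mathcal B_{K-1})$.

Choose local sections $L_\alpha=QD^K+\cdots$ on an open cover. Let $c_{\alpha\beta}$ be the coefficient of $D^{K-1}$ in $L_\alpha-L_\beta$. Let $e_\alpha$ be the coefficient of $D^{n-1}$ in $L_\alpha^d-Q^dD^n$. Then

$$
e_\alpha-e_\beta=d\,Q^{d-1}c_{\alpha\beta}.
$$

Multiplication by $Q^{d-1}$ is an isomorphism $\mathcal B_{K-1}\to\mathcal B_{n-1}$. So $(c_{\alpha\beta})$ is a coboundary, and by injectivity so is $(L_\alpha-L_\beta)$. The $L_\alpha$ can therefore be corrected to a global section $L$.

By (8), every nonzero global section has leading term $cQ^jD^{Kj}$ for some $j$ and some constant $c$. Subtracting $cL^j$ and repeating shows that it is a polynomial in $L$. ∎

Lemma 4.1 now gives part (a) of Theorem 2.1. For (b) and (c), by Lemmas 3.1 and 4.1, it suffices to show that $Lu=\mu u$ has group $\mathcal G_K$ for all but finitely many $\mu$. We check the hypotheses of Lemmas 3.3 and 3.4.

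**The type.** For even $K$, let $L^*$ be the formal transpose of $L$ with respect to $w\,dx$. The operator $Q^dD^n$ is symmetric, so $\Pi(L^*)=\Pi(L)$. If $L^*-L$ had a nonzero leading coefficient $c$, then $\Pi(L^*)-\Pi(L)$ would have leading coefficient $dQ^{d-1}c$. Thus $L^*=L$, and the Lagrange bilinear form of $wL$ supplies the matrix $J$.

For $K=3$, compare coefficients of $D^{n-1}$ in Lemma 4.2. The coefficient of $D^2$ in $L$ must be $-\frac32(d-1)Q'$. The Wronskian is then a multiple of $Q^{3(d-1)/2}$, which is rational because $Q$ is a square.

**The degeneration.** Each signature has a point with $k_i=K$. There $L=c(x)\Lambda+\sum_{s<K}c_s(x)\vartheta^s$ with $c(0)\ne0$. Substituting $x\mapsto\varepsilon x$, with $\mu=c(0)/\varepsilon$, gives the limit $\Lambda u=u$. It has group $\mathcal G_K$ by Lemma 3.2(a).

**The exponents.** Solutions of $Lu=\mu u$ solve (1) with $\lambda=\Pi(\mu)$. Their exponents are bounded below by Lemma 2.2(a) and (3).

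### 4.3. Reduction through monodromy

**Lemma 4.3.** *Suppose that $T_1T_2T_3T_4=I$ and $(T_i-I)^2=0$ for each $i$. Then every irreducible subquotient of this representation has dimension at most 2.*

*Proof.* Put $V_i=T_i-I$. The element

$$
T_1T_2+(T_1T_2)^{-1}=2I+V_1V_2+V_2V_1
$$

commutes with $V_1$ and $V_2$. It equals the same expression in $T_3,T_4$, so it is central. The relations $T_2T_3T_4T_1=I$ and $T_1T_3(T_3^{-1}T_2T_3)T_4=I$ treat the pairs $(2,3)$ and $(1,3)$ in the same way.

On an irreducible subquotient, $V_1,V_2,V_3$ therefore anticommute up to scalars. They generate an algebra of dimension at most 8, which by Burnside's theorem is the full matrix algebra. ∎

Four cases remain, all with regular singularities. We work on the Riemann surface $\mathcal X$ of $w$, which has ramification index $k/\gcd(n,k)$ above a point with finite $k_a=k$. By Lemma 2.2(a) with $p=n/k$, the local monodromy on $\mathcal X$ satisfies

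$$
(T-I)^{\gcd(n,k)}=0.
$$

For $(3,3,3)$ with $3\nmid m$, the surface is a torus and every local monodromy is trivial. The monodromy group is commutative, hence triangularizable. All solutions therefore have index 1.

In the other three cases $r=2$, and Lemma 4.3 applies.

- For $(2,4,4)$ with $m$ odd, $\mathcal X$ is a sphere covering $\mathbb P^1$ twice. It has $2+1+1$ singular points, each with $(T-I)^2=0$.
- For $(2,3,6)$ with $3\nmid m$, $\mathcal X$ is a sphere covering $\mathbb P^1$ three times. The monodromy above $k=3$ is trivial. The other $3+1$ points have $(T-I)^2=0$.
- For $(2,2,\infty)$, the group is generated by two such matrices. Use the relation $T_1T_2T_2^{-1}T_1^{-1}=I$.

So the operator factors over $\mathbb C(\mathcal X)$ into factors of order at most 2, which proves (a).

In these three cases the Galois group is topologically generated by unipotent elements, and so is connected. If a nonzero solution has index 1, then some nonzero solution $u$ has $u'/u$ algebraic (van der Put and Singer, 2003, Proposition 1.45). By connectedness, $u$ spans an invariant line. The unipotent generators fix this line pointwise, so $u\in\mathbb C(\mathcal X)$.

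For the first two signatures, take all $a_i$ finite. Then $u$ has poles only above infinity, of order at most $n-1$. It thus lies in a fixed finite-dimensional space. For $(2,2,\infty)$, put the third point at infinity, so that $u$ is a polynomial. Solutions for distinct $\lambda$ are linearly independent. Hence there are finitely many exceptional $\lambda$ in the first two cases and countably many in the third. In the third case $\int w^{1/n}dx$ has a logarithm, so (c) does not apply. This completes the proof of Theorem 2.1. ∎

## 5. Explicit eigenfunctions and moment generating functions

In this section we work out two of the solvable families. The sign in (1) is restored.

### 5.1. The quartic weights

Let $Q=x(1-x)q(x)$, where $q$ is a real polynomial of degree at most 2 that is positive on $[0,1]$. Put $w=Q^{-m}$ and

$$
L=QD^2-(m-1)Q'D+\tfrac16(m-1)(2m-1)Q''.
$$

Let $y_E=x^m(1+O(x))$ solve $-Ly=Ey$. Put $\Delta(E)=y_E(1)$, and denote the zeros of $\Delta$ by $E_k$.

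**Theorem 5.1.** *There is a monic polynomial $\Pi$ of degree $m$ with $(-1)^mQ^mD^{2m}=\Pi(-L)$. The KL eigenfunctions are the $y_{E_k}$, with $\lambda_k=\Pi(E_k)$. If $\eta_1(s),\dots,\eta_m(s)$ are the roots of $\Pi(\eta)=2s$, then for $2s<\min_k\lambda_k$,*

$$
\mathbb E\,e^{sA^{[m]}(w)}=\Biggl(\prod_{j=1}^m\frac{\Delta(\eta_j(0))}{\Delta(\eta_j(s))}\Biggr)^{1/2}.
$$

*Proof.* First let $Q$ be any quartic with distinct roots. At a root translated to $0$, write $Q=xg$. Then $L-g\Lambda+(m-1)g'\vartheta$ is a holomorphic function, so $L$ has the form (7).

To check infinity, note that $L$ is linear in $Q$. For $Q=x^{2+i}$, it sends $x^{m-1/2+\sigma}$ to $x^{m-1/2+\sigma+i}$ times

$$
\sigma^2-(m-1)i\sigma+\tfrac16(m-1)(2m-1)i^2+c_m,
$$

where $c_m$ depends only on $m$. This factor is even in $(\sigma,i)$. So the substitution at infinity turns $L$ into the operator attached to $\xi^4Q(1/\xi)$.

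Thus $L$ is a global section of $\mathcal A$, and the operator identity follows from the proof of Lemma 4.2. The coefficients of $\Pi$ can be found by successive division at any point where $Q\ne0$. The identity therefore extends by continuity to every $Q$ considered here.

The operator $-L$ is of Sturm–Liouville form in $L^2(w)$, with exponents $0$ and $m$ at both ends. Only the exponent $m$ is square integrable, and the equation is nonoscillatory for every real $E$. Hence the spectrum is discrete and the $y_{E_k}$ are complete. They are analytic on $[0,1]$ and vanish to order $m$ at both ends, so Lemma 2.1 applies.

Up to a constant, $\Delta$ is the Wronskian at $x=1/2$ of the two Frobenius solutions with exponent $m$. By standard Sturm–Liouville theory, it is entire of order at most $1/2$ and has simple zeros. Hadamard's theorem and

$$
1-\frac{2s}{\lambda_k}=\prod_{j=1}^m\frac{E_k-\eta_j(s)}{E_k-\eta_j(0)}
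$$

give the formula. ∎

In particular, for $m=2$ and $Q=\sum_iq_ix^i$, direct expansion gives $L^2=Q^2D^4+q_2^2-3q_1q_3$. Hence

$$
\lambda_k=E_k^2-q_2^2+3q_1q_3.
$$

For $Q=x(1-x)$ we have $E_k=k^2+3k+1$, which recovers the values $k(k+1)(k+2)(k+3)$ of Hwang and Kuriki.

### 5.2. The exponent $4m/3$

Let $w=(x(1-x))^{-4m/3}$ and

$$
z=\int_0^x(t(1-t))^{-2/3}dt,\qquad \ell=B(\tfrac13,\tfrac13).
$$

Let $\wp,\zeta,\sigma$ be the Weierstrass functions with $g_2=0$ and $g_3=1/27$. For $v$ outside the period lattice, write $P=\wp(v)$, $P_1=\wp'(v)$ and

$$
f_{v,\kappa}(z)=\frac{\sigma(z+v)}{\sigma(z)\sigma(v)}\,e^{(\kappa-\zeta(v))z}.
$$

Primes on functions of $z$ denote derivatives in $z$.

**Theorem 5.2.** *(a) Let $m=1$, $2s<\min_k\lambda_k$ and $\wp(v)=-2s$. Then, with removable singularities filled in,*

$$
\mathbb E\,e^{sA^{[1]}(w)}=\Biggl(\frac{9\wp'(v)}{2\sinh\bigl(2v\zeta(\ell/2)-\ell\zeta(v)\bigr)}\Biggr)^{1/2}.
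$$

*(b) Let $m=2$. The function $x(1-x)f_{v,\kappa}''(z)$ solves (1) whenever*

$$
\begin{aligned}
\kappa^5-10P\kappa^3-10P_1\kappa^2-15P^2\kappa-2PP_1&=0,\\
5(\kappa^4-6P\kappa^2-4P_1\kappa-3P^2)&=\lambda.
\end{aligned} \tag{9}
$$

*For large $|\lambda|$, four such solutions form a basis.*

*Proof.* Put $h=(x(1-x))^{1/3}$. Then $x'=h^2$, $h'^2=(1-4h^3)/9$ and $h''=-2h^2/3$. The function $(1-h^3)/(9h^2)$ has a pole at $z=0$ and satisfies $y'^2=4y^3-1/27$. So it equals $\wp(z)$. Its pole at $z=\ell$ shows that $\ell$ is a period. Both $1/h$ and $x/h$ solve $\psi''=2\wp\psi$.

Under $u=h^{n-1}\psi$, the operator $w^{-1}D^n$ becomes the monic operator in $z$ that annihilates all products of $n-1$ such solutions. Using $\wp''=6\wp^2$, equation (1) becomes

$$
-\psi''+2\wp\psi=\lambda\psi\quad(m=1),\qquad \psi''''-20(\wp\psi')'=\lambda\psi\quad(m=2).
$$

At the origin,

$$
f_{v,\kappa}=\frac1z\exp\Bigl(\kappa z-\frac{Pz^2}2-\frac{P_1z^3}6-\frac{P^2z^4}4-\frac{PP_1z^5}{10}+O(z^6)\Bigr)=:\sum_{j\ge0}\frac{b_jz^{j-1}}{j!}.
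$$

(a) Hermite's solutions of the first equation, for $\lambda=-P$, are $f_{\pm v,0}$ (Whittaker and Watson, 1927, Ch. 23). Since $h\sim z/3$, the solution with $u\sim x$ at $0$ is

$$
u=-\frac{h\,(f_{v,0}-f_{-v,0})}{3P_1}.
$$

Translation by $\ell$ multiplies $f_{\pm v,0}$ by $e^{\pm\chi}$, where $\chi=2v\zeta(\ell/2)-\ell\zeta(v)$. As $h\sim(\ell-z)/3$ at the other end, the value of $u$ at $x=1$ is $2\sinh\chi/(9P_1)$.

This value equals $\prod_k(1-\lambda/\lambda_k)$. Indeed, its Volterra series coincides with the Fredholm series, because $\det C(x_i,x_j)=x_1(x_2-x_1)\cdots(1-x_\nu)$ for $x_1<\dots<x_\nu$.

(b) The equations (9) say that $b_5=0$ and $5b_4=\lambda$. Take

$$
\psi=f_{v,\kappa}''=2z^{-3}+\frac{b_3}3+\frac{b_4z}4+\frac{b_5z^2}{10}+O(z^3).
$$

Since $\wp=z^{-2}+cz^4+O(z^{10})$ for a constant $c$,

$$
\psi''''-20(\wp\psi')'-\lambda\psi=(10b_4-2\lambda)z^{-3}+4b_5z^{-2}+O(1).
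$$

Under (9), the left side is entire and has the same multipliers as $f_{v,\kappa}$. Its quotient by $f_{v,\kappa}$ is elliptic, has at most one simple pole, and vanishes at $0$. It is therefore zero.

Finally, put $\kappa=\gamma/v$ and let $v\to0$. After multiplication by $v^5$, the quintic tends to $(\gamma-1)^4(\gamma+4)$. The simple root $-4$ gives an analytic branch on which $\lambda\sim(5/v)^4$. Each large $\lambda$ thus comes from four distinct small values of $v$. The four solutions have distinct pairs of multipliers, so they are independent. ∎

## Appendix. Proof of Lemma 3.4

Write $\mathcal G=\mathcal G_r$. We show that a smaller Galois group forces an algebraic relation of bounded degree.

**An invariant line.** There are finitely many representations of $\mathcal G$ such that each proper closed subgroup $G$ stabilizes, in one of them, a line that $\mathcal G$ does not stabilize.

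If $\dim G>0$, take the top exterior power of its Lie algebra inside the corresponding exterior power of the adjoint representation. This line is not $\mathcal G$-stable, because the Lie algebra of $\mathcal G$ is simple.

If $G$ is finite, Jordan's theorem gives an abelian subgroup whose index $j$ is bounded in terms of $r$. Multiply the $j$ translates of a common eigenvector of that subgroup. The product spans a $G$-stable line in the irreducible representation $\operatorname{Sym}^j\mathbb C^r$.

**A bound on the degree.** Suppose that $\mu\ne0$ and $G_\mu\ne\mathcal G$. Let $\mathbb Cv$ be such a line, in a representation $\rho$. Choose a basis in which no coordinate of $v$ vanishes. Let $\phi_i(g)$ be the coordinates of $\rho(g)v$, numbered so that $\phi_2/\phi_1$ is nonconstant on $\mathcal G$.

The functions $\Phi_i=\phi_i(Z_\mu)$ are nonzero, since $Z_\mu(x_0)=I$. The Galois group acts by $Z_\mu\mapsto Z_\mu g$, and so multiplies them all by one character. Hence $f=\Phi_2/\Phi_1$ and the $\Phi_i'/\Phi_i$ belong to $F$.

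Let $\nu_i(P)$ be the residue of $d\Phi_i/\Phi_i$ at $P\in\mathcal X$. Outside a finite set $\Sigma$ independent of $\mu$, the matrix $Z_\mu$ continues holomorphically, and there $\nu_i(P)\ge0$.

At $P\in\Sigma$, uniqueness of Picard–Vessiot rings lets us replace $Z_\mu$ by a formal fundamental matrix. Then $\Phi_i$ is a polynomial of bounded degree in its entries. By hypothesis it involves only powers $t^\beta$ with $\beta\ge-c$, where $c\ge0$ is independent of $\mu$. It also solves a first-order equation over $F$, so it equals $e^qt^{\nu_i(P)}$ times an invertible power series. Thus $\nu_i(P)\ge-c$.

The residues sum to zero, so $\sum_P|\nu_i(P)|\le2c|\Sigma|$. Consequently $f$ has at most $2c|\Sigma|$ poles, counted with multiplicity. It follows that $R(x,f)=0$ for a nonzero polynomial $R$ of bounded degree.

**Conclusion.** Clear the denominator in $R(x,\phi_2/\phi_1)$. The result is nonzero, because $x$ and $\phi_2/\phi_1$ are algebraically independent. It lies in a fixed finite-dimensional space $\mathcal W\subset\mathbb C[x]\otimes\mathbb C[\mathcal G]$, and it vanishes at $(x,Z_\mu(x))$.

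Evaluation at $(x,Z_\mu(x))$ is a linear map $\mathcal W\to\mathbb C[[x-x_0]]$ whose matrix is polynomial in $\mu$. It is injective at a value with $G_\mu=\mathcal G$, since $Z_\mu$ is then a generic point of $\mathcal G$ over $F$. So it is injective for all but finitely many $\mu$. ∎
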